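# How Far Least Expected Workload Routing Can Be Improved in the Cavity Model of Power-of-$d$ Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider FCFS servers that report their queue length and the exact attained service time of the job in service. Each job is assigned on the basis of $d$ such reports, without knowledge of its size. Hellemans and Van Houdt proposed LEW($d$), which selects the least expected workload, as the performance target in this setting. We determine how far this target is from the optimum. All results concern equilibria of the cavity model, that is, the large scale system under the usual asymptotic independence assumption.

Over all loads and job size distributions, the largest factor by which another policy can reduce the mean waiting time of LEW($d$) is $(1+o(1))\,d/\ln d$ as $d\to\infty$. This factor is attained with two job sizes, chosen as a function of $d$ and the load, by a policy that overrides LEW($d$) for at most a fraction $4/d$ of the jobs. We also determine the worst-case factor up to absolute constants for every $d$ and every load.

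The mean response time of LEW($d$), in contrast, is within an absolute constant factor of optimal for all $d$, all loads below one and all job size distributions with finite mean. For hyperexponential job sizes the same holds for its mean waiting time.

## 1 Introduction

The SQ($d$) policy sends each job to the shortest of $d$ randomly sampled queues [7, 10]. When job sizes vary, a short queue may hide a long delay. The LL($d$) policy avoids this by selecting the least workload [4], but workloads are rarely known.

Hellemans and Van Houdt [5] proposed that servers report how long the current job has been in service, together with their queue length. They introduced six policies that avoid servers with a large attained service time. As a benchmark they used a seventh, LEW($d$), which knows the job size distribution and selects the least *expected* workload. Their experiments show that several of the simple policies come close to it. This leaves open whether coming close to LEW($d$) means that the reports have been used well.

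It is known that the greedy rule need not be optimal. Weber [11] proved the optimality of joining the shortest line for job sizes with a non-decreasing hazard rate. Whitt [12] showed that for general job sizes, minimizing each job's expected delay given the elapsed service times can fail to minimize the average delay. In the power-of-$d$ setting, selfish routing with known job sizes was simulated in [8], and [13] treats a game in which jobs with exponential sizes choose how many queues to sample. We know of no earlier work that bounds the loss of LEW($d$) over all job size distributions, or shows that it is unbounded.

This loss is a price of anarchy, and we borrow two ideas from that literature. Our example works like Pigou's two-link network, which gives the price of anarchy $\Theta(p/\ln p)$ for polynomial latencies of degree $p$ [9]. One of our lemmas adapts the Cauchy–Schwarz argument for linear congestion games [1]. Those results do not apply directly, because delays here are not given by fixed latency functions.

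For a load $\lambda<1$ and $d\ge2$, put
$$q=\lambda^d,\qquad D=dq,\qquad \Phi=\frac{D}{\ln\big(e+D/(1-q)\big)} .$$
Here $q$ is the probability that all $d$ sampled servers are busy. Let $W_L$ be the mean waiting time of LEW($d$), and $W_P$ that of any policy $P$ that uses the same reports. In the cavity model, with exact attained service times and mean job size one, we prove the following.

1. As $\Phi\to\infty$, there is a two-point job size distribution for which a small change to LEW($d$) divides its mean waiting time by $(1-o(1))\Phi$. The new policy beats every other policy of [5] by a factor of at least $(1/2-o(1))\Phi$ (Theorem 4).
2. There is an absolute constant $C_1$ such that $W_L\le C_1(W_P+q)$ for all job size distributions, loads and $d$ (Theorem 5).
3. The worst case of $W_L/W_P$ is of order $1+\Phi$ for every $d$ and $\lambda$. Its supremum over $\lambda$ is asymptotic to $d/\ln d$ (Theorem 10).

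Sections 2 and 3 define the model and the policies, and Section 4 develops the tools. Section 5 contains the example. Section 6 proves the uniform bound, and Section 7 shows that the example is extremal. Section 8 lists open questions.

## 2 Model Description

Jobs arrive at $N$ identical FCFS servers as a Poisson process of rate $\lambda N$, with $0<\lambda<1$. Their sizes are independent copies of a random variable $X>0$ with $\mathbb E[X]=1$. No other assumption is made on $X$. Write $\bar F(a)=\mathbb P(X>a)$ and, where $\bar F(a)>0$, let $m(a)=\mathbb E[X-a\mid X>a]$. Then
$$m(0)=1,\qquad 0<m(a)\le 1/\bar F(a),\qquad a+m(a)\text{ is non-decreasing and right-continuous.}\tag{1}$$

A server is either idle or in a state $(a,n)$. Here $a$ is the attained service time, or *age*, of the job in service, and $n\ge0$ is the number of waiting jobs. The expected workload of the server is $Y=n+m(a)$. For an idle server we set $Y=n=0$.

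Each arrival samples $d\ge 2$ servers and learns their states. A *policy* is any measurable, possibly randomized, rule that selects one of the $d$ servers from these reports. It may depend on $d$, $\lambda$ and the job size distribution. The reports come in random order, so we take the rule to be symmetric.

As in [5], we describe the large scale system by the cavity method of [2]. Given a law $\pi$ on server states, let $\lambda_{act}(s)$ be $\lambda d$ times the probability that a server in state $s$ is selected when the other $d-1$ states are drawn independently from $\pi$. We call $\pi$ an *equilibrium* of the policy if it is stationary for the single FCFS queue with arrival rates $\lambda_{act}$.

Convergence of the $N$-server system to an equilibrium is known for some policies [3]. We do not prove it for ours: all our statements are about equilibria. We do not assume that equilibria are unique, and each statement holds for all of them.

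The quantity of interest is
$$\Gamma(d,\lambda)=\sup W_L/W_P ,$$
where the supremum runs over job size distributions, policies $P$, and equilibria of LEW($d$) and of $P$ with $W_P<\infty$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Load Balancing Policies

Following [5], we specify particular policies by an index $\xi$ on server states. The job joins a sampled server of smallest index, and ties are broken uniformly. The competitor $P$ in the definition of $\Gamma$ need not have this form.

### 3.1 Least Expected Workload (LEW($d$))

Here $\xi=Y$. This is the policy of [5] with ages measured exactly.

### 3.2 Age-Averse Policies

We call an index policy *age-averse* if $\xi(a,n)$ is non-decreasing in $a$. This class contains SQ($d$) and, at every granularity, all policies of [5] other than LEW($d$).

### 3.3 LEW($d$) with Fresh Job Priority (LEW($d$)-FP($\eta$))

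For $\eta>0$, set $\xi=-1$ for an idle server, $\xi(a,0)=0$ for $a<\eta$, and $\xi=Y$ otherwise. Thus, if no sampled server is idle, priority goes to a server whose only job has just started.

## 4 Model Analysis

### 4.1 The Queue at the Cavity

Fix an equilibrium $\pi$ of some policy. By symmetry $\int\lambda_{act}\,d\pi=\lambda$, so arrivals, departures and service starts all occur at rate $\lambda$. The state joined by an arriving job has law $J(ds)=\lambda_{act}(s)\pi(ds)/\lambda$.

Let $Q(a)$, $a\ge0$, be the pure birth process that jumps from $n$ to $n+1$ at rate $\lambda_{act}(a,n)$, with rate zero where $\bar F(a)=0$. Let $Q(0)$ be distributed as the number of waiting jobs at a service start, and take $X$ independent of $Q$. A typical service period is then described by $Q$ on $[0,X]$. The Palm inversion formula gives
$$\pi(da,n)=\lambda\bar F(a)\,\mathbb P(Q(a)=n)\,da,\qquad J(da,n)=\lambda_{act}(a,n)\bar F(a)\,\mathbb P(Q(a)=n)\,da.\tag{2}$$
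Under every policy, a server is therefore busy with probability $\lambda$, and its age then has density $\bar F$. Moreover, $J(da,n)$ is the expected number of jumps of $Q$ from level $n$, at an age in $da$, before $X$.

By level crossing, $Q(X)$ has the law of the queue length found by an arriving job. It follows that
$$Q(0)\overset{d}{=}(Q(X)-1)^+,\quad\text{and }Q(0)\text{ has the law of }n\text{ under }J.\tag{3}$$
By (2) and (3), the mean waiting time is
$$W=\mathbb E_J[Y]=\mathbb E\int_0^XQ(a)\,da.\tag{4}$$

For integers $k\ge0$ and $1\le h\le\infty$, let $K$ count the jumps of $Q$ before $X$ from levels $k\le n<k+h$. The $i$-th such jump has $n-k\ge i-1$. Hence
$$\mathbb E[K]\le J(\text{busy},\,n\ge k),\qquad \mathbb E[K(K-1)]\le2\,\mathbb E_J[(n-k)^+\wedge h].\tag{5}$$

Call a job *forced* if all $d$ of its sampled servers are busy. A fraction $q$ of the jobs is forced, and forced jobs contribute at most $\lambda d\lambda^{d-1}=D$ to any rate $\lambda_{act}(a,n)$. In particular,
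$$\mathbb P(Q(X)=0)\le1-q,\tag{6}$$
with equality for policies that always prefer an idle server.

### 4.2 Existence of an Equilibrium

**Proposition 1.** *LEW($d$) and LEW($d$)-FP($\eta$) have an equilibrium for every $d$, $\lambda$ and job size distribution.*

*Proof.* Consider the sequences $\varphi=(\varphi_n)_{n\ge0}$ of $\lambda d$-Lipschitz functions $[0,\infty)\to[0,1]$ with $\varphi_n\le\varphi_{n+1}$. They form a convex set that is compact under coordinatewise locally uniform convergence.

Given $\varphi$, let $\pi$ have mass $1-\lambda$ on the idle state and density $\lambda\bar F(a)(\varphi_n-\varphi_{n-1})(a)$ at $(a,n)$, where $\varphi_{-1}=0$. Put the remaining mass $u_\infty\le\lambda$ on an extra state with $n=\xi=\infty$. Compute $\lambda_{act}$ and $J$ from $\pi$, give $Q(0)$ the law of $n$ under $J$, and set $\varphi'_n(a)=\mathbb P(Q(a)\le n)$. Then $\varphi'$ lies in the same set.

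Each $\lambda_{act}(s)$ is a polynomial in $\pi(\xi<\xi(s))$ and $\pi(\xi=\xi(s))$. Since $\xi(a,n)\ge n$, these masses involve only finitely many $\varphi_n$ when $\xi(s)$ is finite. By dominated convergence the map $\varphi\mapsto\varphi'$ is continuous, so it has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point $u_\infty=\lambda\mathbb P(Q(0)=\infty)=\lambda u_\infty^d$, so $u_\infty=0$. Also (2) holds, and therefore
$$\mathbb P(Q(X)>k)=\mathbb P(Q(0)>k)+J(\text{busy},\,n=k)=J(\text{busy},\,n\ge k).$$
This gives (3), so the law of $Q(0)$ is invariant for the chain embedded at service starts. The mean time between service starts is $1+J(\text{idle})/\lambda_{act}(\text{idle})=1/\lambda$. The corresponding stationary law of the queue is thus $\pi$. ∎

### 4.3 Bounding the Arrival Rate

For LEW($d$) and LEW($d$)-FP($\eta$), and for $y\ge0$, define the non-increasing functions
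$$u(y)=\pi(\xi>y),\qquad g(y)=u(y)^d=J(\xi>y),\qquad r(y)=\lambda d\,u(y)^{d-1}.$$
A state with $\xi\le y$ has arrival rate at least $r(y)$, and a state with $\xi>y$ has arrival rate at most $r(y)$. Since $u\le\lambda$, we have $r\ge dg$. For LEW($d$), $g(0)=q$ and $W_L=\int_0^\infty g$.

### 4.4 Bounding the Waiting Time from Below

**Proposition 2.** *Every age-averse policy $P$ has $W_P\ge q/2$.*

*Proof.* The rate $\lambda_{act}(a,0)$ is non-increasing in $a$. Hence $v(a)=\mathbb P(Q(a)\ge1)$ is non-decreasing and concave. By (4), concavity, Chebyshev's association inequality and (6),
$$W_P\ge\mathbb E\int_0^Xv(a)\,da\ge\tfrac12\mathbb E[Xv(X)]\ge\tfrac12\mathbb E[v(X)]\ge q/2.\qquad∎$$

The next lemma holds for every policy. Arrivals to a server have a bounded rate, so a policy must start early if a job is to be waiting with high probability when a service ends. Let $\psi(v)=-\ln(1-v)-v$, which is convex and increasing on $[0,1)$.

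**Lemma 3.** *Let $P$ be any policy and let $p=\bar F(a_0)>0$. Let $\alpha$ be the probability that a job is forced and joins a state $(a,0)$ with $a\ge a_0$. Then $\alpha<p$ and*
$$W_P\ge\frac pD\,\psi(\alpha/p).\tag{7}$$
*Moreover, if $W_P<\infty$,*
$$1-q\ge(1-W_P)\,e^{-1-dW_P}.\tag{8}$$

*Proof.* Generate the forced jumps of $Q$ from level $0$ by a Poisson process on the age axis. Its intensity is at most $D$. Let $T$ be its first point after $a_0$, and let $v(x)=\mathbb P(T<x)$. Then $Q(a)\ge1$ for $a\ge T$, and $\alpha\le\mathbb E[v(X)]<p$.

Since $1-v(x-s)\le(1-v(x))e^{Ds}$,
$$\mathbb E(x-T)^+=\int_0^\infty v(x-s)\,ds\ge\int_0^\infty\big(1-(1-v(x))e^{Ds}\big)^+ds=\frac{\psi(v(x))}D.$$
By (4), $W_P\ge\mathbb E(X-T)^+$. Jensen's inequality, conditionally on $X>a_0$, gives (7).

For (8), repeat the argument with $a_0=0$ and with all jumps from level $0$, whose intensity is at most $d$. This gives $\psi(\mathbb P(T<X))\le dW_P$, so $\mathbb P(T\ge X)\ge e^{-1-dW_P}$. By (6), $1-q\ge\mathbb P(Q(0)=0)\,\mathbb P(T\ge X)$. By (3), $\mathbb P(Q(0)\ge1)\le W_P$. ∎

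## 5 Improving on LEW($d$) with Short and Long Jobs

In this section $\Phi\to\infty$, which implies $d\ge D\to\infty$. Set
$$p=q-\frac{1-q}d,\qquad\eta=\frac4{dD},$$
so that $p\ge q/2$. Choose any $\tau\in[\eta,1/2]$ and let $M=(1-\tau)/p$. A job is short, of size $\tau$, with probability $1-p$. It is long, of size $\tau+M$, with probability $p$. Then $\mathbb E[X]=1$, $X\le1/p$, and
$$m(a)=1-a\quad(a<\tau),\qquad m(a)=\tau+M-a\quad(\tau\le a<\tau+M).$$

The idea is as follows. A fraction $q$ of the jobs must wait. Each long job offers one cheap place, just before it ends, but the supply $p$ of these places is slightly below the demand $q$. Under LEW($d$), jobs take them earlier and earlier, until they are no better than a place behind a fresh job. Sending the small excess to fresh jobs at once removes this competition.

**Theorem 4.** *For these job sizes and $P=\,$LEW($d$)-FP($\eta$), uniformly as $\Phi\to\infty$,*
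$$W_L\ge q\Big(1-\tau-\frac{1+\ln\Phi}\Phi\Big),\qquad W_P\le(1+o(1))\frac q\Phi .$$
*The fresh job priority is used for at most a fraction $4/d$ of the jobs. In particular, $\tau=\eta$ gives $W_L/W_P\ge(1-o(1))\Phi$. Every age-averse policy has mean waiting time at least $(1/2-o(1))\Phi\,W_P$.*

*Proof.* We start with an estimate for both policies. Let $0<y\le1-\tau$. The states with $0<\xi\le y$ are the states $(a,0)$ with $a\ge\tau+M-y$. At most one job per service joins such a state, so
$$g(0)-g(y)\le p\,\mathbb P(Q(\tau+M-y)=0)\le p.$$
For $y\le y'\le M$, the states $(a,0)$ with $\tau+M-y'\le a\le\tau+M-y$ have $\xi\le y'$. Bounding their mass from below by (2) gives
$$u(y')\le\lambda\big(1-(y'-y)(g(0)-g(y))\big).\tag{9}$$

*The LEW($d$) policy.* We have $g(1-\tau)\ge q-p=(1-q)/d$. Taking $y'=1-\tau$ in (9),
$$\frac{1-q}d\le q\,e^{-d(1-\tau-y)(q-g(y))}.$$
As $\ln(D/(1-q))\le D/\Phi$, this implies
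$$q-g(y)\le q\min\Big\{1,\frac1{\Phi(1-\tau-y)}\Big\}.$$
Integrating over $0<y<1-\tau$ gives the bound on $W_L$.

*The policy $P$.* The states with $\xi=0$ have mass at most $\lambda\eta$. Their arrival rate therefore lies between $D(1-\eta)^{d-1}\ge3D/4$ and $D$. Hence $J(\xi=0)\le D\eta=4/d$, and $\mathbb P(Q(\eta)=0)\le e^{-3/d}$. By the equality in (6),
$$1-q\le(1-p)e^{-3/d}+p\exp\Big(-\int_0^Mr\Big).$$
Since $1-p=(1-q)(1+1/d)$, the first term is at most $(1-q)(1-1/d)$. The second is thus at least $(1-q)/d$, which gives
$$\int_0^Mg\le\frac1d\int_0^Mr\le\frac1d\ln\frac D{1-q}\le\frac q\Phi.\tag{10}$$

It remains to treat the states with $\xi>M$. By (10), $g(1/4)\le4q/\Phi$, while $g(0)\ge q(1-4/D)$. So $g(0)-g(1/4)\ge q/2$ for large $\Phi$. Since $M\ge1/2$ and $Mq\ge1/2$, (9) gives $u(M)\le7\lambda/8$. The states with $\xi>M$ thus have arrival rate at most $\delta=D(7/8)^{d-1}=o(1)$.

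By (2), (3) and $\mathbb E[Q(a)-Q(0)]\le d/p$, every integer $h$ satisfies
$$\mathbb E_J[n\wedge h]\le\lceil M\rceil+\delta\big(\mathbb E_J[n\wedge h]+d/p\big).$$
Hence $W_P<\infty$. By (2) and (4), $\mathbb E_J[Y;\xi>M]\le\delta(W_P+1/p)$. Since $Y\le1$ where $\xi=0$,
$$W_P\le\frac4d+\frac q\Phi+\delta\Big(W_P+\frac1p\Big).$$
Here $\delta/p\le2d(7/8)^{d-1}=o(1/d)$ and $1/d=q/D=o(q/\Phi)$. This proves the bound on $W_P$. The last claim follows from Proposition 2. ∎

**Remark.** High variability is not needed. For $q=\tau=1/2$ the job sizes are $1/2$ and roughly $3/2$, and the improvement factor is still at least $(1/4-o(1))\,d/\ln d$.

## 6 A Bound for All Loads and Job Sizes

From now on the job size distribution is arbitrary, and $P$ is any policy with $W_P<\infty$. The symbols $u,g,r,Q,J$ refer to LEW($d$), while $Q_P$ and $J_P$ refer to $P$.

**Theorem 5.** *There is an absolute constant $C_1$ such that $W_L\le C_1(W_P+q)$.*

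**Corollary 6.** *The mean response times satisfy $1+W_L\le(C_1+1)(1+W_P)$. Moreover, $W_L\le3C_1W_P$ if $P$ is age-averse, or if $m(a)\ge1$ for all $a$. The latter holds for job sizes with a decreasing hazard rate, such as hyperexponential ones.*

*Proof.* The first claim uses $q\le1$. For the second, $W_P\ge q/2$ by Proposition 2 in one case. In the other, every forced job has $Y\ge1$, so $W_P\ge q$. ∎

To prove Theorem 5, we bound the integral of $g$ beyond the point where $g$ drops to $0.99$, and then bound the location of that point.

### 6.1 Tail of the Expected Workload

**Lemma 7.** *If $k\ge0$ is an integer with $g(k)\le0.99$, then*
$$\int_k^\infty g\le C\big(W_P+g(k)+\min\{q,\ r(k)W_P\}\big).$$

*Proof.* Fix an integer $h\ge1$. Write $\hat x=(x-k)^+\wedge h$ and $S=\mathbb E_J[\hat Y]=\int_k^{k+h}g$.

Sample $d$ servers from the equilibrium of LEW($d$). If all are busy, with states $(a_i,n_i)$, draw independent $n'_i$ distributed as $Q_P(a_i)$. Let $i^*$ be the choice of $P$ on the reports $(a_i,n'_i)$. By (2), these are distributed as the reports seen by a forced job under $P$. Therefore
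$$\mathbb E[m(a_{i^*});\text{ all busy}]\le W_P.$$

Let $E$ be the event that all $d$ servers are busy and $Y_j>k$ for all $j\ne i^*$. If $\min_jY_j>k$, then $E$ holds. Since also $\min_jY_j\le Y_{i^*}$,
$$S\le W_P+\mathbb E[\hat n_{i^*};E].$$
The event $E$ fails if two servers have $Y\le k$. Splitting the sample into two groups of size at least $d/3$ gives
$$1-\mathbb P(E)\ge(1-g(k)^{1/3})^2\ge\kappa:=(1-0.99^{1/3})^2.$$

Let $\beta(a)$ be $\lambda d$ times the probability of $E\cap\{i^*=1\}$, given that server $1$ is in state $(a,n_1)$. This does not depend on $n_1$. Put $A(x)=\int_0^x\beta$, so that $\mathbb E[A(X)]=\mathbb P(E)$. With $K$ as in (5), equation (2) gives
$$\mathbb E[\hat n_{i^*};E]=\mathbb E\int_0^X\beta(a)\hat Q(a)\,da\le\mathbb P(E)\,\mathbb E[\hat Q(0)]+\mathbb E[A(X)K].$$
By (3) and (5), $\mathbb E[\hat Q(0)]\le S$ and $\mathbb E[K^2]\le2S+g(k)$. With $V=\mathbb E[A(X)^2]$, Cauchy–Schwarz yields
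$$\kappa S\le W_P+\sqrt{V(2S+g(k))}\le W_P+\frac V\kappa+\frac\kappa4(2S+g(k)).$$
Thus $S\le C(W_P+V+g(k))$.

We bound $V$ in two ways. First, $\beta(a)$ is at most the mean rate of forced jumps of $Q_P$ at age $a$. So $A(X)\le\mathbb E[K_P\mid X]$, where $K_P$ counts the forced jumps of $Q_P$ before $X$. We have $\mathbb E[K_P]=q$, and $\mathbb E[K_P(K_P-1)]\le2W_P$ by (5). Hence $V\le2W_P+q$.

Second, $\beta\le r(k)$, so
$$V=2\,\mathbb E\int_0^X\beta(a)\big(A(X)-A(a)\big)da\le2r(k)\int_0^\infty\beta(a)\bar F(a)m(a)\,da\le2r(k)W_P .$$
Letting $h\to\infty$ completes the proof. ∎

### 6.2 High Loads

**Lemma 8.** *Let $B=1+W_P$. If $k\ge 0$ is an integer with $g(k)>0.99$, then $k\le CB$.*

*Proof.* We bound $1-q$ from below using $P$, and from above using LEW($d$). The hypothesis implies $\lambda\ge q>0.99$. We may assume that $k/B$ exceeds a large absolute constant, so that all levels constructed below are positive.

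Put $G=1-g$, $U=\lambda dX$, $f(w)=\mathbb P(U>w)$ and
$$H(\theta)=\int_0^\infty e^{-\theta w}f(w)\,dw=\frac{1-\mathbb E[e^{-\theta U}]}\theta .$$
The function $H$ is continuous and decreasing, with $H(0)=\lambda d>1>H(1)$. Let $\theta_0\in(0,1)$ solve $H(\theta_0)=1$. Write $\sigma=1-\theta_0=\mathbb E[e^{-\theta_0U}]$ and $\nu=1/\theta_0$.

*Step 1: two constraints imposed by $P$.* Let $Z=Q_P(X)$, $\theta\in(\theta_0,1)$ and $s=1-\theta$. Arrival rates are at most $\lambda d$, so (3) gives
$$\mathbb E[s^Z]\ge\mathbb E[s^{(Z-1)^+}]\,\mathbb E[e^{-\theta U}]=\frac{\mathbb E[s^Z]-\theta\,\mathbb P(Z=0)}s\,\big(1-\theta H(\theta)\big).$$
Rearranging, $\mathbb P(Z=0)\ge(1-H(\theta))\mathbb E[s^Z]$. Since $\mathbb E[Z]\le B$, Jensen's inequality and (6) give
$$1-q\ge(1-H(\theta))(1-\theta)^B.\tag{11}$$

Next define $w_*$ by $\int_0^{w_*}f=5/4$. All $d$ sampled servers are busy with age above $w_*/(\lambda d)$ with probability
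$$q\Big(1-\frac5{4\lambda d}\Big)^d\ge0.99\Big(1-\frac5{8\cdot0.99}\Big)^2>0.1 .$$
If $K$ counts all jumps of $Q_P$ before $X$, then (2) and (5) give
$$0.1\le\mathbb E[K;U>w_*]\le\sqrt{2Bf(w_*)}.$$
So $f\ge1/(200B)$ on $[0,w_*]$, and $w_*\le250B$. From $1=H(\theta_0)\ge\frac54e^{-\theta_0w_*}$ we get $\theta_0w_*>1/5$, and hence $\nu\le CB$. With $c_0=2\cdot10^{-5}$, we also obtain
$$\int_0^{w_*}(e^{-\theta w}-e^{-2\theta w})f(w)\,dw\ge\frac{(1-e^{-\theta w_*})^2}{400B\theta}\ge\frac{c_0}{B\theta}\quad\text{if }\theta w_*\ge0.1.\tag{12}$$

*Step 2: short queues are rare under LEW($d$).* This step is a form of Kingman's exponential bound [6]. For an integer $L\ge1$, set $\chi(w)=g\big(L+m(w/(\lambda d))\big)$. We claim that for $\theta\in(0,1)$,
$$\mathbb E\exp\Big(-\theta\int_0^U\chi\Big)\le1-\theta\quad\Longrightarrow\quad G(L-j)\le(1-\theta)^j\ \text{ for }j=0,\dots,L.\tag{13}$$

While $Q(a)\le L$, its jump rate is at least $r(L+m(a))\ge\lambda d\,\chi(\lambda da)$. We can therefore couple so that $Q(X)\ge\min\{L,Q(0)+K'\}$. Here $K'$ is independent of $Q(0)$ and, given $X$, is Poisson with mean $\int_0^U\chi$.

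Let $\Delta=(L-Q(X))^+$ and $s=1-\theta$. The premise of (13) says $\mathbb E[s^{K'}]\le s$. In particular $K'$ is unbounded. Put $c=\max_{0\le j\le L}s^{-j}\mathbb P(\Delta\ge j)$. By (3), for $j\ge1$,
$$\mathbb P(\Delta\ge j)\le\sum_{i\ge0}\mathbb P(K'=i)\,\mathbb P(\Delta\ge j-1+i)<cs^{j-1}\mathbb E[s^{K'}]\le cs^j.$$
The middle inequality is strict because $\Delta\le L$. So the maximum is attained at $j=0$, and $c=1$. A server with $Y\le L-j$ holds at most $L-j$ jobs, whence $G(L-j)\le\mathbb P(\Delta\ge j)$. This proves (13).

Since
$$1-\mathbb E\exp\Big(-\theta\int_0^U\chi\Big)=\theta\int_0^\infty\chi(w)e^{-\theta\int_0^w\chi}f(w)\,dw$$
and $\chi\le1$, the premise of (13) holds whenever
$$\int_0^\infty\chi(w)e^{-\theta w}f(w)\,dw\ge1.\tag{14}$$

By (1), $\chi(w)\ge1-G(L+z)$ whenever $f(w)\ge1/z$. We only use levels $L\le k_0:=\lfloor k-1000B\rfloor$. For these, $\chi\ge0.99$ wherever $f\ge1/(1000B)$, and in particular on $[0,w_*]$.

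*Step 3: the case $\theta_0\ge1/4$.* Take $L=k_0$ and $\theta=1-\sqrt\sigma$. Then $0.99\,\theta\ge0.53\,\theta_0$, as $\sigma\le3/4$. Let $w_1=\inf\{w:f(w)<0.001\}$, so that $\mathbb P(U\le w_1)\ge0.999$. Using Jensen's inequality in the third step,
$$\mathbb E\big[e^{-\theta\int_0^U\chi}\big]\le\mathbb E\big[e^{-0.53\theta_0(U\wedge w_1)}\big]\le\mathbb E\big[e^{-0.53\theta_0U}\mid U\le w_1\big]\le\frac{\sigma^{0.53}}{0.999}\le\sqrt\sigma .$$
By (13), $1-q=G(0)\le\sigma^{k_0/2}$.

Now take $\theta'=1-\sigma^5$, which lies in $(\theta_0,4\theta_0]$. By Jensen's inequality,
$$1-H(\theta')\ge\mathbb E[e^{-\theta'U}]-\sigma^5\ge\sigma^4-\sigma^5\ge\sigma^9.$$
So (11) gives $1-q\ge\sigma^{9+5B}$. Hence $k_0\le18+10B$.

*Step 4: the case $\theta_0<1/4$.* By (12), $1-H(2\theta_0)\ge c_0\nu/B\ge c_0e^{-B/\nu}$. Then (11) gives
$$1-q\ge c_0e^{-5B/\nu}.\tag{15}$$

For $L\le k_0$ and $z>0$, define
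$$\varepsilon=G(L+z)+\nu/z,\qquad1/\theta=2\nu+2B\varepsilon/c_0.\tag{16}$$
We check that this $\theta$ satisfies (14). If $\theta w_*\le0.1$, the integral in (14) is at least $0.99\cdot0.9\cdot\frac54>1$. Otherwise, split according to whether $f\ge1/z$ to get $\int(1-\chi)e^{-\theta_0w}f\le\varepsilon$. Since $2\theta\le\theta_0$, (12) gives
$$\int\chi e^{-\theta w}f\ge\int\chi e^{-\theta_0w}f+0.99\int_0^{w_*}(e^{-\theta w}-e^{-2\theta w})f\ge1-\varepsilon+\frac{0.99c_0}{B\theta}\ge1.$$

We now construct integers $k_0\ge k_1\ge\cdots$ with $G(k_i)\le4^{-i}$. As long as $4^{-i}>\nu/B$, take $z=2^{-i}B\ge1$ and $L=\lfloor k_i-z\rfloor$ in (16). Then $\varepsilon\le2\cdot2^{-i}$ and $1/\theta\le Cz$. By (13), we may set
$$k_{i+1}=L-\lceil(i+1)\ln4/\theta\rceil\ge k_i-C(i+1)2^{-i}B.$$

These decrements are summable. At the first $i$ with $4^{-i}\le\nu/B$, we thus have $k_i\ge k-CB$ and $G(k_i)\le\nu/B$. Apply (16) once more, with $z=B$ and $L=\lfloor k_i-B\rfloor$. Now $1/\theta\le C\nu$, and (13) gives $1-q\le e^{-L/(C\nu)}$. Comparing with (15), $L\le C(B+\nu)\le CB$. Hence $k\le CB$. ∎

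*Proof of Theorem 5.* Let $k\ge0$ be the least integer with $g(k)\le0.99$. By Lemma 7, $W_L\le k+C(W_P+q)$. If $k\ge1$, then $q>0.99$, and Lemma 8 gives $k\le C(1+W_P)\le C(W_P+q)$. ∎

## 7 The Largest Possible Improvement

### 7.1 Policies with a Very Small Waiting Time

Write $t=dW_P$. Theorem 5 says that $W_L/W_P\le C_1(1+D/t)$, which would allow a ratio of order $D$ for bounded $t$. The next proposition rules this out.

For $0<x<1$, let $a_x=\inf\{a:m(a)\le x\}$ and $p_x=\bar F(a_x)$. A forced job with $Y\le x$ joins a state $(a,0)$ with $a\ge a_x$. By Markov's inequality, under $P$ such jobs have probability at least $q-W_P/x$. Whenever this is positive, $a_x$ is finite, and Lemma 3 applies at $a_0=a_x$ with
$$p_x>\alpha\ge q-W_P/x.\tag{17}$$

By (1), $m(a_x-s)\le x+s$ for $0\le s\le a_x$, and so $a_x\ge1-x$. Under LEW($d$), the jump rate from level $0$ at age $a_x-s$ is therefore at least $r(x+s)$. The equality in (6) gives
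$$1-q\le\mathbb P(Q(0)=0)\big(1-p_x+p_xe^{-I_x}\big),\qquad I_x=\int_x^1r.\tag{18}$$

**Proposition 9.** *We have $W_L\le Ce^{t}\,W_P$.*

*Proof.* Put $\zeta=e^{-t}/8$ and $x=W_P/(q\zeta)$. If $x>1/2$, then $q\le16e^tW_P$ and Theorem 5 gives the result. So assume $x\le1/2$, which implies $W_P\le1/16$.

Let $v=(1-\zeta)q/p_x$. By (17) and (7), $v<1$ and $t\ge(1-\zeta)\psi(v)/v$. With $\Lambda=-\ln(1-v)$, we have
$$\frac{\psi(v)}v=\frac\Lambda v-1=\sum_{i\ge1}\frac{v^i}{i+1}\ge\max\{\Lambda-1,\ \Lambda/2\}.$$
Since $t/(1-\zeta)\le t+0.1$, the first bound gives $1-v\ge e^{-1.1-t}\ge2\zeta$. The second gives $\Lambda\le16t/7$.

By (18), $1-e^{-I_x}\le q/p_x$. Using $1-v\ge2\zeta$,
$$e^{-I_x}\ge1-\frac v{1-\zeta}\ge(1-v)^2.$$
Thus $I_x\le2\Lambda\le5t$, and
$$\int_0^1g\le qx+I_x/d\le(8e^t+5)W_P.$$
Also $r(1)\le2I_x\le10t$, so $g(1)\le10W_P\le5/8$. Lemma 7 with $k=1$ gives $\int_1^\infty g\le C(1+t)W_P$. ∎

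### 7.2 The Worst Case

**Theorem 10.**

1. *There are absolute constants $c,C>0$ such that $c(1+\Phi)\le\Gamma(d,\lambda)\le C(1+\Phi)$ for all $d\ge2$ and $0<\lambda<1$.*
2. *Uniformly as $D\to\infty$, $\Gamma(d,\lambda)\le(1+o(1))D/\ln D$.*
3. *As $d\to\infty$,*
$$\Gamma(d,q^{1/d})\sim\frac{qd}{\ln d}\ \text{ for each fixed }q\in(0,1),\qquad\sup_{0<\lambda<1}\Gamma(d,\lambda)\sim\frac d{\ln d}.$$

*Proof. Part 1.* For large $\Phi$, the lower bound follows from Theorem 4 and Proposition 1. For bounded $\Phi$ it suffices that $\Gamma\ge1$. To see this, compare LEW($d$) with itself for exponential job sizes, where $W_L<\infty$ by Theorem 5 applied to random routing.

For the upper bound, Theorem 5 settles the cases $W_P\ge1/2$ and $t\ge D/(3\Phi)$. In the remaining case, (8) gives $-\ln(1-q)\le t+2$, so
$$3t<D/\Phi\le\ln(e+D)+t+2.$$
Hence $t\le1+\frac12\ln(e+D)$ and $D/\Phi\le5\ln(e+D)$. Proposition 9 now gives $W_L/W_P\le C\sqrt{e+D}\le C(1+\Phi)$.

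*Part 2.* If $t\le\ln D-2\ln\ln D$, Proposition 9 bounds the ratio by $CD/\ln^2D$. If $t\ge C_1\ln D$, Theorem 5 bounds it by $C_1+D/\ln D$. For $t$ between these values, we show that
$$\int_1^\infty g=o(q).\tag{19}$$
Then $W_L\le(1+o(1))q$, and the ratio is at most $(1+o(1))D/t$, as required.

In this range $W_P=O(q\ln D/D)$, and (8) gives $1-q\ge D^{-C_1}/C$. If $r(1)\le\ln^2D$, then both $g(1)$ and $r(1)W_P$ are $o(q)$, and Lemma 7 gives (19). Assume therefore that $r(1)>\ln^2D$. Then $e^{-I_{1/2}}=o(1-q)$.

We first show that few jobs find two or more jobs ahead of them under LEW($d$). Write $p=p_{1/2}$. By (17) and (18), $q-2W_P\le p\le2q$. We claim that
$$\frac{1-p}{1-q}\le1+o(q).\tag{20}$$
For $q\le1/2$ this follows from $p\ge q-2W_P$. For $q>1/2$, let $\phi=\mathbb P(Q_P(a_{1/2})\ge1)$. By (2) and (3),
$$p\phi\le J_P(n\ge1)+J_P(\text{busy},\,n=0,\,a<a_{1/2})\le J_P(Y>1/2)\le2W_P,$$
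so $\phi=o(1)$. By (6), $1-q\ge(1-p)(1-\phi)$, which proves (20).

Dividing (18) by $1-q$ now gives $\mathbb P(Q(0)=0)\ge1-o(q)$. By (3), $\mathbb P(Q(X)\ge2)=o(q)$.

Let $x=4W_P/q=o(1)$, so that $p_x\ge3q/4$ by (17). For $a\le a_x$,
$$\bar F(a)\,\mathbb P(Q(a)\le1)\ge p_x-\mathbb P(Q(X)\ge2)\ge q/2.$$
For $x\le y\le1$, the states with $n\le1$ and $a_x-(y-x)\le a\le a_x$ have $Y\le1+y$. By (2),
$$u(1+y)\le\lambda\big(1-q(y-x)/2\big),\qquad\text{so}\qquad g(1+y)\le qe^{-D(y-x)/2}.$$
Thus $\int_1^2g\le qx+2q/D=o(q)$, $g(2)=o(q)$ and $r(2)\le De^{-D/8}$. Lemma 7 with $k=2$ completes the proof of (19).

*Part 3.* For fixed $q$, both $\Phi$ and $D/\ln D$ are asymptotic to $qd/\ln d$. The first claim follows from Theorem 4 and part 2.

For the supremum, the choice $q=1-1/\ln d$ gives $\Phi\sim d/\ln d$, and hence the lower bound. The upper bound follows from part 1 when $D\le\sqrt d$, and from part 2 when $\sqrt d<D\le d$. ∎

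**Remark.** Part 1 also shows where large gains can occur. We have $\Phi\to0$ when $d\to\infty$ at a fixed load, and when $\lambda\to1$ at fixed $d$. Large gains arise between these regimes, for instance when $1-\lambda$ is of order $1/d$.

## 8 Conclusions and Future Work

In the cavity model with exact ages, LEW($d$) is within an absolute constant factor of the optimal mean response time. The same holds for the mean waiting time under hyperexponential job sizes, the base case of [5]. For general job sizes, the same reports can be used to reduce its mean waiting time by a factor of $(1+o(1))\,d/\ln d$, and by no more.

Several questions remain. We made no attempt to optimize $C_1$, and the value given by the proof is large. The example uses two-point job sizes, which are limits of the Mixed Erlang family of [5]. We have not determined how many phases, or how fine a granularity, are needed to retain the gain. Finally, LEW($d$)-FP($\eta$) is tuned to the load and the job size distribution. It would be useful to find a policy that attains a comparable gain without this knowledge.
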